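# Cooling and Learning as Monotone Processes: Short Proofs of the Core Theorems of Harmony Theory

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

### The Core of Harmony Theory

A theory of inference has to say which answers are right, how a machine finds them, and how the machine acquires the knowledge it needs. Smolensky (1986) addresses these questions with three theorems, presented together as the core of harmony theory.

The *competence* theorem says that the maximum-entropy estimate of an environment is a Gibbs distribution, whose best completions maximize a harmony function. The *realizability* theorem says that a stochastic network samples this distribution, and that slow cooling finds the best completions. The *learnability* theorem says that a local procedure learns the parameters. I take this three-part result as the main theorem of his chapter and prove it from first principles.

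The setting is his: binary features, no endogenous features, a temperature that never rises, and sufficiently accurate sampling. Read literally, his statements fail in some cases, so I prove them with three corrections.

- Finite Gibbs parameters exist exactly when some strictly positive distribution has the observed statistics. Otherwise the Gibbs form holds on the support of the estimate, and the results on completion apply to inputs of positive estimated probability.
- Negative parameters may require additional knowledge atoms.
- Learning steps must be small.

Counterexamples show that none of these qualifications can be dropped.

### A Strategy of Monotone Quantities

Smolensky regards competence as more central than realizability. The one long proof, however, belongs to realizability, and for it he refers to Geman and Geman (1984). The simplest version of that proof known to me is the textbook one (Winkler, 2003; see also Mitra, Romeo, & Sangiovanni-Vincentelli, 1986). It has four steps:

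1. Bound the transition probabilities from below.
2. Use contraction coefficients to show that the process forgets its initial state.
3. Show that the distances between successive Gibbs distributions have a finite sum.
4. Combine these facts in a limit theorem for inhomogeneous Markov chains.

The main simplification offered here keeps the first step and replaces the other three by one inequality for a bounded increasing sequence. The same argument covers fixed temperature and cooling, with serial or parallel updates.

A second, smaller saving is that competence and learnability share a proof, which uses no Lagrange multipliers, second derivatives, or convex duality. The maximum-entropy statement taken alone already has proofs a paragraph long, and I do not claim to shorten those. Here it needs no proof of its own.

### Structure of the Paper

Section 1 explains the two ideas and their origins. Section 2 describes the scope of the theorems and gives the counterexamples. The Appendix contains the definitions, formal statements, and complete proofs. It can be read alone, and its proofs rely on none of the cited work.

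## SECTION 1: TWO QUANTITIES THAT RISE

### Cooling Without Normalization

As the temperature $T$ falls, some Gibbs probabilities rise and others fall. The textbook proof has to control this motion, which is caused by the normalizing constant. Consider instead the weights

$$w(x)=e^{(H(x)-\max H)/T},$$

where $H$ is the harmony.

*Point 1. An update of the network preserves these weights, and cooling can only lower them.*

Suppose the distribution of the network's state lies above $m\,w$ at every state. By Point 1, it does so at all later times. The leftover probability is meanwhile spread over all states by the updates, and this permits a larger $m$.

*Point 2. The largest such $m$ is bounded, and it grows at a rate proportional to the leftover probability. Under slow cooling, the leftover must therefore vanish.*

Spreading the leftover is Doeblin's classical idea. At fixed temperature, the monotonicity of $m$ is that of the separation distance (Aldous & Diaconis, 1987). Forré (2026) uses the preservation of pointwise bounds for homogeneous chains on general spaces. The closest work I know on inhomogeneous chains is Moumeni (2024), who uses nondecreasing unnormalized invariant measures, with functional inequalities, to bound the time two copies of a chain take to merge. I have not seen Point 2 used to prove the annealing theorem. Longer arguments give sharp cooling rates (Hajek, 1988) and finite-time bounds (Nolte & Schrader, 2000), which I do not attempt.

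### Learning as an Existence Proof

If a Gibbs distribution with the observed statistics is given, a few lines show that it maximizes entropy (Cover & Thomas, 2006, Theorem 12.1.1; Strimmer, 2026). The competence theorem also asserts that one exists. The learning procedure can supply it.

*Point 3. With exact statistics, a small learning step raises the log-likelihood by at least a fixed multiple of the squared error in the statistics. The log-likelihood is at most zero, so the error tends to zero.*

The maximum-entropy distribution then appears as the limit. This pattern of argument is familiar from iterative scaling (Darroch & Ratcliff, 1972; Csiszár, 1975; Della Pietra, Della Pietra, & Lafferty, 1997). I apply it to Smolensky's procedure, using the standard estimate for a gradient step.

## SECTION 2: THE THEOREMS AND THEIR SCOPE

### The Competence Theorem

The system observes the frequencies of certain patterns $\alpha$ of feature values. Its estimate $\pi$ is the distribution of greatest entropy having those frequencies. The theorem writes $\pi$ as proportional to $\exp\sum_\alpha\lambda_\alpha\chi_\alpha$, where $\chi_\alpha$ indicates the presence of pattern $\alpha$.

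Such a distribution is strictly positive. If a feature is observed to be $+$ with frequency 1, then $\pi$ is not strictly positive, and no finite parameters will do. I call the environment *regular* if some strictly positive distribution has the observed frequencies.

In an irregular environment, inputs of estimated probability zero must be excluded. Take two features, observe each separately, and let the environment always be $++$. Given $r_1=+$, the only best value of $r_2$ is $+$. Given $r_1=-$, both values tie at probability zero. One-feature atoms cannot reproduce this, since they make the best values of $r_2$ independent of $r_1$.

The original passage from $\pi$ to harmony tacitly assumes $\lambda_\alpha\ge0$. Suppose that only $++$ is observed, with frequency $0.1$. Then $\pi$ gives probability $0.3$ to each of $+-$, $-+$, and $--$, so these are the best completions of the empty input. The one-atom harmony function is

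$$H=\sigma a\left(\tfrac12(r_1+r_2)-\kappa\right),\qquad a\in\{0,1\},\quad 0<\kappa<1.$$

Its best completions are $++$ alone if $\sigma>0$, all four states if $\sigma=0$, and $--$ alone if $\sigma<0$. No strength works. The remedy is to allow atoms for the other sign patterns on the same features. When all $\lambda_\alpha\ge0$, these have strength zero and Smolensky's function is unchanged.

### The Realizability Theorem

This theorem needs no further correction. As in Smolensky's formal account, convergence means convergence of the distribution of the state, and tied completions become equally likely. The proof covers the decreasing schedules $T_t\ge C/\ln t$ that he specifies, with an explicit $C$.

### The Learnability Theorem

Each parameter is changed by a step size $\eta$ times the difference between the observed and simulated frequencies of its pattern. Smolensky's proof treats infinitesimal steps, exact frequencies, and independent atoms. The proof below allows any fixed $\eta\le 1/(2|O|)$, where $|O|$ is the number of patterns. It also allows square-summable sampling errors and dependent atoms.

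His formal definition has $\eta=1$, which can fail even with exact frequencies. Take features $r_0,\dots,r_{46}$ and the 46 patterns "$r_0=+$ and $r_i=+$." Their indicators and the constant function are linearly independent. Let the environment be the Gibbs distribution with every parameter equal to $s$, and let $\varphi(s)$ be the common frequency of the patterns. Then

$$\varphi'(0)=\sum_j\operatorname{Cov}(\chi_1,\chi_j)=\tfrac3{16}+\tfrac{45}{16}=3 .$$

By symmetry all learned parameters have the same error $e_t$, with

$$e_0=-s,\qquad e_{t+1}=e_t-\varphi(s+e_t)+\varphi(s).$$

Each $e_t$ is analytic in $s$, with derivative $-(-2)^t$ at $0$, so it has at most countably many zeros. Choose $s$ outside all these zero sets with $\varphi'(s)>2$. If $e_t\to0$, then $|e_{t+1}/e_t|\to\varphi'(s)-1>1$, a contradiction.

## CONCLUSIONS

With the corrections above, the core of harmony theory follows from two telescoping sums. The log-likelihood is bounded, and this produces the maximum-entropy estimate together with a way to learn it. The multiple of the Gibbs weights lying under the network's distribution is also bounded, and this yields both sampling and annealing. Learning with endogenous features lies outside the original theorems and is not addressed here.

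## APPENDIX: FORMAL STATEMENTS AND PROOFS

### Basic Definitions

**Notation.** $R=\{-1,+1\}^N$ is the set of feature vectors. For a distribution $q$, the mean $\langle f\rangle_q=\sum q(r)f(r)$ is a sum over the support of $q$. The entropy is $S(q)=-\langle\ln q\rangle_q$. The Euclidean norm is $\|\cdot\|$.

**Def.** A *pattern* $\alpha$ is given by a nonzero vector $k_\alpha\in\{-1,0,+1\}^N$, with $|k_\alpha|$ nonzero entries. The value $\chi_\alpha(r)$ is 1 if $r$ agrees with all those entries, and 0 otherwise. Fix a nonempty set $O$ of patterns and write $\chi=(\chi_\alpha)_{\alpha\in O}$.

**Def.** The *environment* is a distribution $p$ on $R$. A distribution $q$ *fits* if $\langle\chi\rangle_q=\langle\chi\rangle_p$. The environment is *regular* if some strictly positive distribution fits.

**Def.** For $\lambda\in\mathbb R^O$, put $U_\lambda=\lambda\cdot\chi$. The *Gibbs distribution* $p_\lambda$ is proportional to $e^{U_\lambda}$.

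**Def.** An *input* fixes the values of some features. Its *completions* are the $r\in R$ having those values. Its *best completions* for a function on $R$ are the completions at which that function is largest.

### Entropy and the Harmony Function

**Def.** Let $O^*$ consist of all patterns obtained from members of $O$ by changing any number of signs, so that $O\subseteq O^*$. Fix $\kappa$ with

$$1-2/\max_\alpha|k_\alpha|<\kappa<1 .$$

Given $\lambda$, put $\lambda_\alpha=0$ for $\alpha\in O^*\setminus O$, and let $b=\max(0,-\min_\alpha\lambda_\alpha)$. The *strengths* and the *harmony function* are

$$\sigma_\alpha=\frac{\lambda_\alpha+b}{1-\kappa}\ge0,\qquad H(r,a)=\sum_{\alpha\in O^*}\sigma_\alpha a_\alpha\left(\frac{r\cdot k_\alpha}{|k_\alpha|}-\kappa\right),\tag{1}$$

where $a\in\{0,1\}^{O^*}$ is the vector of *activations*. If all $\lambda_\alpha\ge0$, then $b=0$ and only the atoms in $O$ contribute.

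**Theorem 1: Competence.** *A: Exactly one fitting distribution $\pi$ has maximal entropy. There is a $\lambda$ such that $\pi$ is proportional to $e^{U_\lambda}$ on its support $F$, and $U_\lambda(r)<U_\lambda(r')$ whenever $r\notin F$ and $r'\in F$. We have $F=R$, and hence $\pi=p_\lambda$, if and only if the environment is regular.*

*B: For such a $\lambda$, every input with a completion in $F$ has the same best completions for $\pi$ as for $\max_aH(\cdot,a)$. In a regular environment this covers all inputs.*

### Sampling and Cooling: Performance

**Def.** Let $V$ be a real function on a finite product $X=X_1\times\dots\times X_n$, and let $T_0\ge T_1\ge\dots>0$. Put

$$w_t(x)=e^{(V(x)-\max V)/T_t}.$$

At time $t$, the *heat bath process* for $V$ selects one of the $n$ coordinates. It redraws that coordinate with probabilities proportional to $w_t$, holding the others fixed. The selections are either independent and uniform, or in cyclic order. Let $\Delta$ be the largest change in $V$ caused by changing one coordinate. The schedule is *slow* if

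$$\sum_t e^{-n\Delta/T_t}=\infty .$$

Constant schedules are slow. So are those with $T_t\ge n\Delta/\ln t$ for all large $t$.

For $V=U_\lambda$, the coordinates are the features not fixed by the input. For $V=H$, they are those features and the activations.

The parallel machine, *harmonium*, is the cyclic process for $H$ with $n=2$, each layer being one coordinate. Indeed, $H$ is affine in either layer when the other is fixed. Redrawing a layer therefore sets its nodes to 1 independently, each with probability $1/(1+e^{-I/T_t})$, where $I$ is the harmony gained by choosing 1 over that node's other value.

**Theorem 2: Realizability.** *Take $\lambda$ as in Theorem 1, fix an input, and start from any distribution.*

*A: At constant temperature 1, the distribution of the heat bath process for $U_\lambda$ converges to $p_\lambda$ conditioned on the input. In a regular environment, this is $\pi$ conditioned on the input.*

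*B: Under a slow schedule decreasing to zero, the distribution of the heat bath process for $H$ converges to the uniform distribution on the states of greatest harmony consistent with the input. If the input has a completion in $F$, the distribution of the features converges to the uniform distribution on its best completions for $\pi$.*

### Acquiring the Strengths: Learning

**Def.** *Trace learning* with step $\eta$ is the recursion

$$\lambda_0=0,\qquad\lambda_{t+1}=\lambda_t+\eta\,\hat g_t .$$

Write $q_t=p_{\lambda_t}$. The vector $\hat g_t$ is the difference of the means of $\chi$ under two distributions on $R$, in practice those of an observed and a simulated sample. It estimates

$$g_t=\langle\chi\rangle_p-\langle\chi\rangle_{q_t}.$$

Sampling is *sufficient* if $\sum_t\|\hat g_t-g_t\|^2<\infty$. This includes the exact case $\hat g_t=g_t$.

**Theorem 3: Learnability.** *Suppose $0<\eta\le1/(2|O|)$ and sampling is sufficient. Then $q_t\to\pi$. If the environment is regular, $\lambda_t$ and the corresponding strengths converge to values satisfying Theorem 1.*

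### Proofs

**Theorem 1.** *Part A:* We obtain $\pi$ from the learning procedure.

**Lemma 1.** *Under the hypotheses of Theorem 3, $q_t$ converges. Its limit is the unique fitting distribution of maximal entropy, and the support of the limit contains that of every fitting distribution.*

*Proof of Lemma.* Put $f=\eta\,\hat g_t\cdot\chi$, so that $q_{t+1}=q_te^f/\langle e^f\rangle_{q_t}$. The entries of $\hat g_t$ lie in $[-1,1]$, so $|f|\le1$. By Cauchy–Schwarz, $f^2\le\eta^2|O|\,\|\hat g_t\|^2\le\frac\eta2\|\hat g_t\|^2$.

Let $\ell_t=\langle\ln q_t\rangle_p$. The inequalities $\ln y\le y-1$ and $e^f\le1+f+f^2$ give

$$\begin{aligned}\ell_{t+1}-\ell_t&=\langle f\rangle_p-\ln\langle e^f\rangle_{q_t}\\&\ge\eta\,\hat g_t\cdot g_t-\tfrac\eta2\|\hat g_t\|^2=\tfrac\eta2\left(\|g_t\|^2-\|\hat g_t-g_t\|^2\right).\end{aligned}$$

Since $\ell_t\le0$, summing gives $\sum_t\|g_t\|^2<\infty$. Hence every limit point $\pi$ of $(q_t)$ fits.

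Let $q$ be any fitting distribution. Since $\ln q_t$ is $\lambda_t\cdot\chi$ plus a constant, $\langle\ln q_t\rangle_q=\langle\ln q_t\rangle_\pi$. Passing to the limit along a subsequence tending to $\pi$ gives

$$\langle\ln\pi\rangle_q=-S(\pi).$$

The right side is finite, so $\pi>0$ wherever $q>0$. Moreover,

$$S(q)-S(\pi)=\left\langle\ln\frac\pi q\right\rangle_q\le\left\langle\frac\pi q-1\right\rangle_q\le0,$$

with equality throughout only if $q=\pi$. Thus every limit point is the unique maximizer, and the bounded sequence $(q_t)$ converges to it. ∎

Apply the lemma to any such run, for example the exact one with $\eta=1/(2|O|)$. It gives $\pi$, and shows that $F=R$ exactly when the environment is regular. To find $\lambda$, note that

$$\lambda_t\cdot\big(\chi(r)-\chi(r')\big)=\ln\frac{q_t(r)}{q_t(r')}.\tag{2}$$

Let $W$ be the span of the vectors $\chi(r)-\chi(r')$ with $r,r'\in F$, and let $v_t$ be the orthogonal projection of $\lambda_t$ on $W$. By (2), the inner products of $v_t$ with these spanning vectors converge to $\ln(\pi(r)/\pi(r'))$. So $v_t$ converges to some $v\in W$.

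Put $\lambda=\lambda_t+(v-v_t)$. Its projection on $W$ is $v$, so $e^{U_\lambda}$ is proportional to $\pi$ on $F$. For $r\notin F$ and $r'\in F$, expression (2) tends to $-\infty$, while $v-v_t\to0$. Taking $t$ large therefore gives $U_\lambda(r)<U_\lambda(r')$ for all such pairs.

*Part B:* By Part A, an input with a completion in $F$ has the same best completions for $\pi$ as for $U_\lambda$. What remains is Smolensky's calculation, with the shift $b$ added.

The bracket in (1) equals $1-\kappa>0$ when $\chi_\alpha(r)=1$. Otherwise it is at most $1-2/|k_\alpha|-\kappa<0$. For fixed $r$, harmony is thus maximal exactly when

$$a_\alpha=\chi_\alpha(r)\quad\text{for every }\alpha\text{ with }\sigma_\alpha>0.\tag{3}$$

Consequently

$$\max_aH(r,a)=U_\lambda(r)+b\sum_{\alpha\in O^*}\chi_\alpha(r).$$

The last sum is constant, because $r$ matches exactly one sign pattern on any given set of features. ∎

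**Theorem 2.** Both parts follow from one lemma. The weights $w_t$ lie in $(0,1]$, equal 1 at the maxima of $V$, and are nonincreasing in $t$. Call their limit $w_\infty$.

**Lemma 2.** *Under a slow schedule, the distribution $\mu_t$ of the heat bath process converges to the distribution proportional to $w_\infty$.*

*Proof of Lemma.* Write $\mu_{t+1}=\mu_tP_t$, where $P_t$ is the transition matrix. Redrawing a coordinate from its conditional distribution preserves the joint distribution, so $w_tP_t=w_t$.

In the $n$ steps starting at time $t$, every coordinate is selected once with probability at least $n^{-n}$. Each of these redraws produces any prescribed value with probability at least $e^{-\Delta/T_{t+n}}/|X|$. So these steps lead from any state to any state with probability at least

$$\varepsilon_t=(n|X|)^{-n}e^{-n\Delta/T_{t+n}},$$

and $\sum_t\varepsilon_t=\infty$ because the schedule is slow.

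Let $m_t\in[0,1]$ be the largest number such that $\mu_t\ge m_tw_t$ at every state. Then

$$\mu_{t+1}\ge m_tw_tP_t=m_tw_t\ge m_tw_{t+1},$$

so $m_t$ increases to a limit $m_\infty$. Write $\mu_t=m_tw_t+\rho_t$, with $\rho_t\ge0$. The leftover $\rho_t$ has total mass $d_t=1-m_t\sum_xw_t(x)$, which converges.

Now run $n$ steps. As just seen, the part $m_tw_t$ becomes at least $m_tw_{t+n}$. The leftover gives each state at least $\varepsilon_td_t$. Since $w_{t+n}\le1$,

$$m_{t+n}\ge m_t+\varepsilon_td_t .$$

Summing gives $\sum_t\varepsilon_td_t\le n$, so the limit of $d_t$ is zero. Hence $\mu_t\to m_\infty w_\infty$. ∎

*Part A:* For $V=U_\lambda$ and $T_t=1$, the weight $w_\infty$ is proportional to $p_\lambda$ on the completions of the input.

*Part B:* For $V=H$ and $T_t\to0$, the weight $w_\infty$ is the indicator of the states of greatest harmony consistent with the input. If the input has a completion in $F$, Theorem 1B identifies their feature vectors as the best completions for $\pi$. By (3), each occurs with the same number of activation vectors, so all are equally likely in the limit. ∎

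**Theorem 3.** Lemma 1 gives $q_t\to\pi$. In a regular environment $F=R$, so the space $W$ in the proof of Theorem 1 contains every vector $\chi(r)-\chi(r')$. Each $\hat g_t$ is an average of such vectors. Hence $\lambda_t\in W$, so $\lambda_t=v_t\to v$ and $p_v=\pi$. The strengths in (1) are continuous in $\lambda$, so they converge too. ∎

*Remark.* The continuous-time procedure $d\lambda/dt=g$ of the original proof is handled in the same way. There $d\ell/dt=\|g\|^2$, so $\|g\|^2$ is integrable. The derivative of $g$ is minus the covariance matrix of $\chi$ applied to $g$, which is bounded. Thus $g\to0$, and the rest of the argument is unchanged.
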